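# BaSS: A Batch-Specific Sharpness Bound on Generalization at Every Equilibrium of Randomly Tilted Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware optimizers such as F-SAM and SAMPLe split each mini-batch gradient into a part shared with the full batch and a batch-specific part. Their premise is that the second part governs generalization. We prove a form of this premise. Consider any continuously differentiable update rule, averaged over independent and identically distributed examples, with one fixed Gaussian vector (a tilt) added to every update. The rule need not be a gradient. With high probability, every equilibrium satisfies an empirical Bernstein bound on the train–test gap of a given bounded score. Up to logarithmic factors, the complexity in this bound has two terms. One is a log-determinant formed from the centered per-example updates and Jacobians at that equilibrium. The other is the logarithm of the expected number of equilibria of reweighted, slightly perturbed versions of the rule. We assume no convexity and no uniform bound on any derivative. For a unique global minimizer that satisfies a condition on the training sample, the second term can be removed. We show that the gradient, Hessian and counting contributions are each necessary, and that no function of the full-batch loss landscape can give the same guarantee.

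## 1 Introduction

Prompt learning adapts a frozen vision-language model by fitting a few token vectors to a small labeled sample [1]. The fitted prompts can overfit, and Sharpness-Aware Minimization (SAM) [2] is one remedy. The usual explanation is that flat minima of the training loss generalize.

Experiments do not fully support this explanation. SAM loses most of its benefit when its perturbation is computed from the full training loss [3]. It improves when the full-batch component is removed from the perturbation [4]. Rajoli et al. [5] build their optimizer, SAMPLe, around the same decomposition. These works suggest that what matters is how the batches differ from one another near the solution. Their theorems on F-SAM and SAMPLe, however, concern optimization and do not bound test error.

We ask whether the batch-specific gradients and Hessians at the trained model alone can bound the generalization gap. There are two difficulties. Derivatives at one point say nothing about its neighborhood unless higher derivatives are controlled. In addition, a sharpness-aware update with a fixed radius need not be the gradient of any objective.

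We handle both by adding one random vector to the update. Exchanging two batches then has the same effect, at the trained model, as changing that vector. The probability cost of the change can be computed without moving the model. We call the resulting bound BaSS, for batch-specific sharpness.

Our contributions are as follows.

- We bound the gap at every equilibrium of a tilted $C^1$ rule by batch-specific sharpness and the logarithm of an expected number of equilibria, up to logarithmic factors (Theorems 1 and 2). This covers the equilibria of tilted SAM, and of tilted SAMPLe with a long moving average, at fixed radii.
- For a unique global minimizer of a tilted loss, we give a dimension-free bound that depends only on the training sample and the tilt. It requires half of the batches to satisfy a relative sharpness condition (Theorem 3).
- We give lower bounds that match each contribution up to logarithmic factors. We also show that the full-batch landscape cannot replace them (Theorem 4 and Corollary 1).

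## 2 Related Work

**Sharpness-aware optimization.** Wen et al. [6] identify the sharpness that SAM reduces with full batches and with single examples. Luo et al. [7] show, in a diffusion approximation, that small perturbation batches penalize gradient noise. SAMPLe combines the gradient matching of SAGM [8] with the decomposition of F-SAM [4]. We study what can be certified at the points these methods reach.

**Flatness and generalization.** Flatness of the training loss is neither necessary [9] nor sufficient [10] for generalization. Existing flatness bounds pass through a randomized predictor [2, 11] or bound the Hessian over a whole hypothesis class [12]. Clerico et al. [13] treat deterministic training from a random initialization. Their bound integrates the full-batch Hessian along the path and diverges with training time.

**Gradient noise.** Negrea et al. [14] bound the gap of Langevin dynamics by batch-specific gradients, using priors trained on part of the sample. We borrow that use of priors. Neu et al. [15] give related bounds for SGD. Both accumulate a cost at every step. Takeuchi's criterion [16] uses only the final point but is asymptotic. The finite-sample infinitesimal jackknife of [17] assumes uniform smoothness and nondegeneracy. To our knowledge, no earlier published bound uses batch-specific derivatives at the final point alone, without convexity or uniform derivative bounds.

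**Random tilts.** Tilting is the objective perturbation of Chaudhuri et al. [18]. The closest calculation to ours is by Redberg and Wang [19]. For convex losses, they compute the exact likelihood ratio for removing one example. Barber and Janson [20] use the corresponding density for nonconvex likelihoods. We need to hold out a constant fraction of the sample, and this can make the Jacobian singular.

We also use pointwise PAC-Bayes arguments [21], betting factors [22], the pairing of colorings in Beck's partial coloring method [23], and random perturbation of a least singular value [24].

## 3 Preliminaries

**Tilted training.** Let $z_1,\dots,z_n$ be i.i.d., with $n\ge2$. An *update rule* assigns to each $z$ a $C^1$ map $v(\cdot,z)$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$. All functions are assumed jointly measurable. A weighted sum of such maps is defined wherever its terms of nonzero weight are defined. Put
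$$G(x)=\frac1n\sum_{i=1}^n v(x,z_i).$$

Fix $\sigma>0$, and draw $\xi\sim\mathcal N(0,I_d)$ once, independently of the data. Tilted training is the iteration
$$x_{t+1}=x_t-\eta_t\big(v(x_t,z_{i_t})-\sigma\xi\big),\tag{1}$$
with independent uniform indices $i_t$. An *equilibrium* is a solution of $G(x)=\sigma\xi$.

Suppose the steps $\eta_t>0$ are deterministic and bounded, with $\sum_t\eta_t=\infty$. Then, almost surely, any limit of (1) in the domain of $G$ is an equilibrium. To see this, sum (1), divide by the sum of the steps, and apply the strong law to the weighted index frequencies.

Ordinary training has $v=\nabla\ell$, where $\ell$ includes any weight decay. Its equilibria are the stationary points of
$$F(x)=L(x)-\sigma\langle\xi,x\rangle,\qquad L=\frac1n\sum_i\ell(\cdot,z_i).$$
With weight decay $\gamma$, the tilt moves the center of the decay to $\sigma\xi/\gamma$.

**Scores.** Performance is measured by a fixed function $r(x,z)\in[0,1]$, such as the classification error. It need not be continuous or related to $v$. Write $R(x)=\mathbb E\,r(x,z)$. Let $\hat R$ and $\hat s^2$ be the mean and variance of the $n$ training scores, and put
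$$\mathcal B(a)=\hat s\sqrt a+a.$$
Since $\hat s^2\le\hat R$, this equals $a$ when the training error is zero.

**Sharpness-aware prompt learning.** Let $z$ be a mini-batch with a $C^2$ loss, and write $g=\nabla\ell(\theta,z)$. The state of SAMPLe is $x=(\theta,m)$, where $\theta$ is the prompt and $m$ is the moving average of gradients. On $\{g\ne0,\ m\ne0\}$, define
$$\hat\theta=\theta+\rho\frac g{\|g\|}-\alpha\Big(g-\frac{\langle g,m\rangle}{\|m\|^2}m\Big),\qquad v(x,z)=\big(g+\nabla\ell(\hat\theta,z),\ m-g\big).\tag{2}$$
This is a $C^1$ rule for all fixed $\rho$ and $\alpha$. Iteration (1) is then tilted SAMPLe with a long moving average: the newest gradient enters $m$ with weight $\eta_t$. SAM, SAGM and F-SAM can be written in the same way.

An example $z$ may also be a group of classes together with their images. If the groups are i.i.d., then $\hat R$ is the error on the base groups and $R$ is the error on a new group.

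**Counting equilibria.** For a $C^1$ field $H$, let $\mathcal E(H)$ be the set of solutions of $H(x)=\sigma\xi$ at which $DH(x)$ is invertible. By Sard's theorem, these are almost surely all the solutions. Let $\varphi_\sigma$ be the density of $\sigma\xi$. The area formula [25] gives, for measurable $f\ge0$,
$$\mathbb E_\xi\sum_{x\in\mathcal E(H)}f(x)=\int f\,J_H,\qquad J_H(x)=\varphi_\sigma(H(x))\,|\det DH(x)|.\tag{3}$$
We set $J_H=0$ outside the domain of $H$. For a matrix $W$, the symbol $H+W$ denotes the field $x\mapsto H(x)+Wx$.

Fix any $\tau>0$. Let $N\ge1$ be a number such that
$$\mathbb E\,\Big|\mathcal E\Big(\frac1n\sum_iw_iv(\cdot,z_i)+W\Big)\Big|\le N\tag{4}$$
for all $w\in\{0,1,2\}^n$ with $\sum_iw_i=n$ and all $W$ of operator norm $\|W\|\le\tau$. The expectation is over the data and the tilt.

For ordinary training with convex losses and weight decay $\gamma>\tau$, these fields are strongly monotone, so $N=1$.

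More generally, suppose they are $\beta$-Lipschitz on $(-\varrho,\varrho)^k\times\mathbb R^{d-k}$ and $\mu$-strongly monotone in the last $d-k$ coordinates. Solve for those coordinates. The Jacobian of the remaining $k$ equations is a Schur complement of norm at most $2\beta^2/\mu$. By (3), the expected count is at most $(2\beta^2\varrho/(\mu\sigma))^k$, whatever $d$ is.

### 3.1 Shared and Batch-Specific Sharpness

Fix $x\in\mathcal E(G)$ and put $A=DG(x)$. In ordinary training, $A$ is the full-batch Hessian. Take a singular value decomposition $A=U\Sigma V^\top$, and normalize matrices by
$$[E]=\Sigma^{-1/2}U^\top E\,V\Sigma^{-1/2}.$$
When $A\succ0$, this is $A^{-1/2}EA^{-1/2}$ up to an orthogonal change of basis.

The batch-specific parts of example $i$ are
$$u_i=\frac{v(x,z_i)-G(x)}{n\sigma},\qquad M_i=\frac{[Dv(x,z_i)-A]}{n}.$$
Their $n\times n$ Gram matrices are
$$(K_1)_{ij}=\langle u_i,u_j\rangle,\qquad (K_2)_{ij}=\operatorname{tr}(M_i^\top M_j).$$

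These have a direct meaning in ordinary training. For a uniform batch $B$ of size $b<n$, with average loss $L_B$,
$$\operatorname{tr}K_1=\frac{b(n-1)}{n(n-b)\sigma^2}\ \mathbb E_B\|\nabla L_B-\nabla L\|^2.$$
The vector $\nabla L_B-\nabla L$ is the perturbation direction that F-SAM estimates. The matrix $K_2$ measures how the example Hessians differ, relative to their mean. At a local minimum, adding the same positive semidefinite matrix to every example Hessian can only decrease $K_2$.

Finally, define the logarithmic factor
$$\Lambda=\log\big(48d^3(\|A\|+\tau)\Gamma\big),\qquad \Gamma=\tau^{-1}+\|A^{-1}\|+\|x\|/\sigma.$$

## 4 BaSS

Throughout, $c$ is an absolute constant and $\delta\in(0,1)$. Probabilities are over the data and the tilt. Proofs are in the Appendix.

### 4.1 The Bound at Every Equilibrium

**Theorem 1.** *Let $v$ be a $C^1$ update rule, and let $N$ satisfy (4). With probability at least $1-\delta$, every equilibrium $x$ satisfies*
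$$|R(x)-\hat R(x)|\le c\,\mathcal B(\mathcal C/n),\qquad \mathcal C=\log\det(I+K_1+\Lambda K_2)+\Lambda+\log\frac{nN}\delta.$$

The bound holds for all equilibria together. It therefore covers any initialization, any training time, and any data-dependent choice among restarts with the same rule and tilt.

Only $N$ refers to points other than $x$. A large full-batch Hessian is charged only through the logarithm $\Lambda$ and through its effect on $N$. Suppose, for example, that $\operatorname{tr}K_1$, $\operatorname{tr}K_2$ and $N$ are bounded. Then the training error is as accurate as the error on a fresh validation set of size $n$, up to logarithmic factors.

Each eigenvalue of $K_1$ scales as $\sigma^{-2}$ but enters through its logarithm. When the model has few parameters, or the gradient noise has low rank, the tilt can therefore be very small.

### 4.2 Batch Swap Analysis

The proof compares the actual sample with one in which a batch $B$ is replaced by a second copy of a batch $B'$ of the same size. The examples in $B\setminus B'$ are then held out. The point $x$ is still an equilibrium if $\xi$ is changed to $\xi+u$, and the ratio of the two densities in (3) is
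$$\exp\big(-\langle\xi,u\rangle-\tfrac12\|u\|^2\big)\,|\det(I+M)|.\tag{5}$$
Here $u=u_{B'}-u_B$ and $M=M_{B'}-M_B$, where $u_B=\sum_{i\in B}u_i$ and $M_B=\sum_{i\in B}M_i$.

The shared part of the update cancels because the batches have equal size. The first-order terms in the logarithm of (5) cancel against those of the reverse swap.

Two obstacles remain. A typical swap may be very costly, so we use the rarer pairs of batches that nearly agree. This produces the log-determinant (Lemma 3). Also, $I+M$ may be singular. A small random matrix, used only in the analysis, repairs this at a cost of $O(\Lambda)$ per large singular value of $M$ (Lemma 4).

### 4.3 Freshly Drawn Batches

Applied to (2), Theorem 1 treats a fixed partition of the data into mini-batches. If the batches are redrawn at every step, the mean update is an average over subsets of the sample. A version with a trace in place of the log-determinant still holds.

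**Theorem 2.** *Let $G$ be the average of $C^1$ fields $v(\cdot,(z_i)_{i\in I})$ over all sets $I$ of a fixed size $q\le n/2$. For $|B|=\lfloor n/2\rfloor$, let $G_{-B}$ be the average over the sets disjoint from $B$. Let $N\ge1$ bound $\mathbb E|\mathcal E(G_{-B}+W)|$ for all such $B$ and all $\|W\|\le\tau$. Then the conclusion of Theorem 1 holds with the log-determinant replaced by*
$$\mathbb E_B\Big(\sigma^{-2}\|G_{-B}(x)-G(x)\|^2+\Lambda\,\big\|[DG_{-B}(x)-A]\big\|_F^2\Big),$$
*where $B$ is uniform.*

### 4.4 Global Minimizers

Let $v=\nabla\ell$, with $\ell(\cdot,z)\in C^2(\mathbb R^d)$. Write $D_B=L_B-L$ for the batch-specific loss. Call a batch $B$ of size $b$ *tame at $x$* if
$$\big|D_B(x+\epsilon)-D_B(x)-\langle\nabla D_B(x),\epsilon\rangle\big|\le\frac n{4b}\big(F(x+\epsilon)-F(x)\big)\quad\text{for all }\epsilon.\tag{6}$$
Like the inner problem of F-SAM, this condition compares the change in the batch loss with a multiple of the change in the full loss.

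**Theorem 3.** *With probability at least $1-\delta$, the following holds for every integer $1\le b\le n/2$. If $F$ has a unique global minimizer $x$, and at least half of the batches of size $b$ are tame at $x$, then*
$$|R(x)-\hat R(x)|\le c\,\mathcal B(\mathcal C_b/b),\qquad \mathcal C_b=\log\det\Big(I+\frac bn(K_1+K_2)\Big)+\log\frac n\delta.$$

Neither $d$, $\Lambda$ nor $N$ appears, and the loss may have any number of other local minima. For instance, suppose $F(x+\epsilon)-F(x)\ge\mu\|\epsilon\|^2/2$ and $\nabla D_B$ is $\beta$-Lipschitz. Then (6) holds for $b\le n\mu/(4\beta)$.

## 5 Term-wise Lower Bounds

We now isolate each contribution to Theorem 1. Write $\Delta=R-\hat R$, evaluated at a local minimum of $F$.

**Theorem 4.** *There is an absolute constant $c'>0$ such that, for every $n\ge2$ and every integer $1\le h\le n$, there are tilted problems with smooth losses of each of the following kinds.*

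*(a) **Gradients.** For any $k_1,\dots,k_d>0$, a strongly convex problem with $K_2=0$, $N=1$,*
$$\mathbb E\log\det(I+K_1)\le\sum_j\log(1+k_j),\qquad \mathbb E\Delta\ge c'\min\Big\{1,\Big(\frac1n\sum_j\min(k_j,1)\Big)^{1/2}\Big\}.$$

*(b) **Hessians.** A strongly convex problem with $N=1$, $\operatorname{tr}K_1$ as small as desired, $\operatorname{tr}K_2\le h$, and $\mathbb E\Delta\ge c'\sqrt{h/n}$.*

*(c) **Equilibria.** A problem with $K_1=K_2=0$ and $N=3^h$, in which a data-dependent choice of local minimum has $\mathbb E\Delta\ge c'\sqrt{h/n}$.*

*(d) **Small tilts.** A strongly convex quadratic problem with $d=1$, in which $\Delta\ge1/2$ with probability at least $0.99$.*

Part (a) matches Theorem 1, up to logarithmic factors, for every spectrum of the gradient noise. Part (b) shows that agreement of the gradients alone is not enough. Part (d) shows that the log-determinant cannot be replaced by a rank or by the dimension.

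**Corollary 1.** *Let $\mathcal U$ be any measurable quantity computed from $n,\sigma,\xi$ and the entire functions $L$ and $\hat R$. Suppose that $\Delta\le\mathcal U$ with probability at least $0.9$ on every tilted, strongly convex quadratic problem. Then for every $n\ge2$ there is such a problem on which $\mathcal U\ge1/2$ with probability at least $0.89$, while Theorem 3 gives $|\Delta|=O(\log(n/\delta)/n)$.*

## 6 Conclusion

For tilted training, batch-specific sharpness and the number of equilibria together control the generalization gap, and the full-batch landscape cannot take their place. This gives a statistical basis for the decomposition used by F-SAM and SAMPLe. It also identifies a quantity that their gradient decomposition does not measure, namely the disagreement among batch Hessians.

We have not shown that SAMPLe converges at fixed radii, or that it reduces the bound. Our results concern exact equilibria and test data drawn from the training distribution. They do not cover the short moving average used in the experiments of [5]. The constants are not optimized, and we have not evaluated the bound numerically.

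## References

1. Zhou, K., Yang, J., Loy, C.C., Liu, Z.: Learning to prompt for vision-language models. IJCV (2022)
2. Foret, P., Kleiner, A., Mobahi, H., Neyshabur, B.: Sharpness-aware minimization for efficiently improving generalization. ICLR (2021)
3. Andriushchenko, M., Flammarion, N.: Towards understanding sharpness-aware minimization. ICML (2022)
4. Li, T., Zhou, P., He, Z., Cheng, X., Huang, X.: Friendly sharpness-aware minimization. CVPR (2024)
5. Rajoli, H., Lotfi, F., Alipour, N., Kashiani, H., Ma, X., Afghah, F.: SAMPLe: A sharpness aware minimization based optimizer for prompt learning in vision-language models. arXiv:2607.05727 (2026)
6. Wen, K., Ma, T., Li, Z.: How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729 (2022)
7. Luo, H., Harandi, M., Phung, D., Le, T.: Unveiling m-sharpness through the structure of stochastic gradient noise. NeurIPS (2025)
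8. Wang, P., Zhang, Z., Lei, Z., Zhang, L.: Sharpness-aware gradient matching for domain generalization. CVPR (2023)
9. Dinh, L., Pascanu, R., Bengio, S., Bengio, Y.: Sharp minima can generalize for deep nets. ICML (2017)
10. Schliserman, M., Vansover-Hager, S., Koren, T.: Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548 (2025)
11. Jia, Z., Su, H.: Information-theoretic local minima characterization and regularization. arXiv:1911.08192 (2019)
12. Zhang, H.R., Li, D., Ju, H.: Noise stability optimization for finding flat minima: A Hessian-based regularization approach. arXiv:2306.08553 (2023)
13. Clerico, E., Farghly, T., Deligiannidis, G., Guedj, B., Doucet, A.: Generalisation under gradient descent via deterministic PAC-Bayes. ALT (2025)
14. Negrea, J., Haghifam, M., Dziugaite, G.K., Khisti, A., Roy, D.M.: Information-theoretic generalization bounds for SGLD via data-dependent estimates. NeurIPS (2019)
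15. Neu, G., Dziugaite, G.K., Haghifam, M., Roy, D.M.: Information-theoretic generalization bounds for stochastic gradient descent. COLT (2021)
16. Takeuchi, K.: Distribution of informational statistics and a criterion of model fitting. Suri-Kagaku (1976)
17. Giordano, R., Stephenson, W., Liu, R., Jordan, M.I., Broderick, T.: A Swiss army infinitesimal jackknife. AISTATS (2019)
18. Chaudhuri, K., Monteleoni, C., Sarwate, A.D.: Differentially private empirical risk minimization. JMLR (2011)
19. Redberg, R., Wang, Y.-X.: Privately publishable per-instance privacy. NeurIPS (2021)
20. Barber, R.F., Janson, L.: Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. Ann. Statist. (2022)
21. Blanchard, G., Fleuret, F.: Occam's hammer. COLT (2007)
22. Waudby-Smith, I., Ramdas, A.: Estimating means of bounded random variables by betting. J. R. Stat. Soc. B (2024)
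23. Beck, J.: Roth's estimate of the discrepancy of integer sequences is nearly sharp. Combinatorica (1981)
24. Sankar, A., Spielman, D.A., Teng, S.-H.: Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl. (2006)
25. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press (1992)

## Appendix

### A.1 Proof of Theorem 1

Let $\mathcal T=\{\pm2^{-j}:2\le j\le n+1\}$, a set of $2n$ numbers. For $t\in\mathcal T$ and a point $x$, put
$$y_i=t\big(R(x)-r(x,z_i)\big),\qquad e_i=1+y_i,$$
$$\psi_t=\frac1n\sum_i(y_i-2y_i^2)=t\Delta-2t^2(\hat s^2+\Delta^2),$$
where $\Delta=R(x)-\hat R(x)$. Since $|y_i|\le1/4$,
$$\frac1n\sum_i\log e_i\ge\psi_t,\qquad \frac1n\sum_i\frac1{e_i}\le1-\psi_t.\tag{7}$$

We will use the following implication, valid for $a\ge1/n$:
$$\max_{t\in\mathcal T}\psi_t\le a\quad\Longrightarrow\quad|\Delta|\le8\hat s\sqrt a+16a.\tag{8}$$
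To prove it, give $t$ the sign of $\Delta$. Since $2t^2\Delta^2\le|t\Delta|/2$, we get $|\Delta|\le4|t|\hat s^2+2a/|t|$. If $\hat s^2\le8a$, take $|t|=1/4$. Otherwise $t^*=\sqrt{a/2}/\hat s$ lies in $[2^{-n-1},1/4)$, and we take $|t|\in[t^*,2t^*]$.

**Lemma 1 (Holding out).** *Let $G$ be any data-dependent $C^1$ field. Let $\zeta$ be a random label, independent of the data and the tilt, that determines a set $O_\zeta\subseteq\{1,\dots,n\}$. For each value of $\zeta$, let $p_\zeta(x)\ge0$ depend on the data only through $(z_i)_{i\notin O_\zeta}$, and suppose $\mathbb E\int p_\zeta\le1$. Then, with probability at least $1-\delta$, all $x\in\mathcal E(G)$ and $t\in\mathcal T$ satisfy*
$$\mathbb E_\zeta\Big(\frac{p_\zeta(x)}{J_G(x)}\prod_{i\in O_\zeta}e_i\Big)\le\frac{2n}\delta.\tag{9}$$

***Proof:*** Fix $t$ and sum the left side over $x\in\mathcal E(G)$. By (3) and Tonelli's theorem, the expected sum is at most
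$$\mathbb E_\zeta\int\mathbb E\Big(p_\zeta(x)\prod_{i\in O_\zeta}e_i\Big)\,dx.$$
For fixed $x$ and $\zeta$, the factors $e_i$ in this product have mean one. They are independent of each other and of $p_\zeta(x)$. The expected sum is therefore at most one. Apply Markov's inequality and a union bound over $\mathcal T$. ∎

**Lemma 2 (Swapping).** *In Lemma 1, let $\zeta=(B,B')$ be two independent uniform batches of size $b\le n/2$, and let $O_\zeta=B\setminus B'$. Suppose $x$ satisfies (9) for all $t\in\mathcal T$. Let $\kappa(B,B')\in[0,1]$, which may depend on $x$ and the data, satisfy*
$$\sqrt{p_{B,B'}(x)\,p_{B',B}(x)}\ge\kappa(B,B')\,J_G(x).$$
*Then $|\Delta|\le16\,\mathcal B(a)$, where*
$$a=\frac4b\Big(\log\frac1{\mathbb E\kappa}+\log\frac{2n}\delta\Big).$$

***Proof:*** Expectations here are over $B$ and $B'$. By (8), it suffices to show $\psi_t\le a$. We may assume $\psi_t>0$.

Put $P=\prod_{i\in B\triangle B'}\sqrt{e_i}$. Average the integrand of (9) with its value at $(B',B)$, and apply the arithmetic–geometric mean inequality. This gives $\mathbb E(\kappa P)\le2n/\delta$. By Cauchy–Schwarz and $\kappa\le1$,
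$$(\mathbb E\kappa)^2\le\mathbb E(\kappa P)\,\mathbb E(\kappa/P)\le\frac{2n}\delta\,\mathbb E(1/P).\tag{10}$$

Maclaurin's inequality states that the product of nonnegative numbers over a uniform $k$-subset has mean at most the $k$-th power of their average. Given $k=|B\setminus B'|$, the set $B\triangle B'$ is a uniform $2k$-subset. Hence, by Jensen's inequality and (7),
$$\mathbb E(1/P\mid k)\le\Big(\frac1n\sum_ie_i^{-1/2}\Big)^{2k}\le(1-\psi_t)^k.$$
Now $(1-\psi_t)^k=\prod_{i\in B}(1-\psi_t\mathbf 1_{i\notin B'})$. Apply Maclaurin's inequality again, conditionally on $B'$:
$$\mathbb E(1/P)\le\big(1-\psi_t(1-b/n)\big)^b\le e^{-b\psi_t/2}.$$
Substituting in (10) gives $\psi_t\le a$. ∎

**Lemma 3 (Nearly equal batches).** *Let $a_1,\dots,a_n$ be vectors with sum zero and Gram matrix $K$, and put $a_B=\sum_{i\in B}a_i$. Let $\mathcal G$ contain at least half of the batches of size $b$. For independent uniform batches $B,B'$ of that size,*
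$$\mathbb E\Big(\mathbf 1_{B,B'\in\mathcal G}\,e^{-\|a_B-a_{B'}\|^2}\Big)\ge\frac14\det\Big(I+\frac{4b}nK\Big)^{-2}.$$

***Proof:*** Let $X,X'$ be i.i.d. centered vectors with covariance $C$. Let $Y,Y'\sim\mathcal N(0,C)$ be independent of them and of each other. The Gaussian kernel is positive definite and at most one, so
$$\big(\mathbb Ee^{-\|X-Y\|^2}\big)^2\le\mathbb Ee^{-\|X-X'\|^2}\,\mathbb Ee^{-\|Y-Y'\|^2}\le\mathbb Ee^{-\|X-X'\|^2}.$$
Integrate over $Y$. Then use Jensen's inequality, and $s/(1+2s)\le\frac12\log(1+2s)$ for each eigenvalue $s$ of $C$:
$$\mathbb Ee^{-\|X-Y\|^2}=\det(I+2C)^{-1/2}\,\mathbb Ee^{-X^\top(I+2C)^{-1}X}\ge\det(I+2C)^{-1}.$$
Thus $\mathbb Ee^{-\|X-X'\|^2}\ge\det(I+2C)^{-2}$. Centering is irrelevant to this last inequality.

Apply it to $a_B$ conditioned on $B\in\mathcal G$. Without conditioning,
$$\mathbb E\,a_Ba_B^\top=\frac{b(n-b)}{n(n-1)}\sum_ia_ia_i^\top\preceq\frac bn\sum_ia_ia_i^\top.$$
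The conditional covariance is at most twice this matrix. Finally, $\sum_ia_ia_i^\top$ and $K$ have the same nonzero eigenvalues, and $\Pr(B,B'\in\mathcal G)\ge1/4$. ∎

For the next lemma, let $W=2^{-j}\tau Z/d$. Here $j\ge1$ is drawn with probability $2^{-j}$, and $Z$ is an independent $d\times d$ matrix with i.i.d. uniform entries in $[-1,1]$. The law of $W$ does not depend on the data, and $\|W\|\le\tau$.

**Lemma 4 (Singular Jacobians).** *Let $x\in\mathcal E(G)$, and let $H$ be any $C^1$ field defined near $x$. Put $u=(H(x)-G(x))/\sigma$ and $M=[DH(x)-A]$. Then*
$$\frac{\mathbb E_WJ_{H+W}(x)}{J_G(x)}\ge\exp\Big(\operatorname{tr}M-\langle\xi,u\rangle-\|u\|^2-18\Lambda\|M\|_F^2-\Lambda\Big).$$

***Proof:*** *Choice of scale.* Since $\tau\Gamma\ge1$, there is a $j\ge2$ for which $\omega=2^{-j}\tau$ lies in $(1/(8\Gamma),1/(4\Gamma)]$. Condition on this $j$, which has probability at least $1/(8\tau\Gamma)$. Then $\|W\|_F\le\omega$. Hence $\|[W]\|_F\le1/4$, and $w=Wx/\sigma$ has norm at most $1/4$. By the definition of $J$,
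$$\frac{J_{H\pm W}(x)}{J_G(x)}=e^{-\langle\xi,u\pm w\rangle-\|u\pm w\|^2/2}\,\big|\det(I+M\pm[W])\big|.\tag{11}$$

*Least singular value.* Let $X=DH(x)+W$. For each column $X_l$, choose a unit vector $\nu_l$ that is orthogonal to the other columns and depends only on them. If $s_{\min}(X)\le s$, then $|\langle\nu_l,X_l\rangle|\le s\sqrt d$ for some $l$.

Some coordinate of $\nu_l$ has absolute value at least $d^{-1/2}$. Condition on every entry of $W$ except the corresponding entry of column $l$. The inner product is then uniform on an interval of length at least $2\omega d^{-3/2}$. A union bound over $l$ gives
$$\Pr(s_{\min}(X)\le s)\le sd^3/\omega.$$
The same holds with $-W$ in place of $W$. Take $s=\omega/(4d^3)$, and use $s_{\min}([X])\ge s_{\min}(X)/\|A\|$. With probability at least $1/2$, both signs satisfy
$$s_{\min}(I+M\pm[W])\ge\frac1{32d^3\|A\|\Gamma}\ge\frac32e^{-\Lambda}.\tag{12}$$

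*The determinant.* Split the singular value decomposition of $M$ as $M'+M''$, where $M'$ contains the singular values above $1/4$. If $k$ is the rank of $M'$, then
$$k\le16\|M'\|_F^2,\qquad \operatorname{tr}M'\le4\|M'\|_F^2.$$
Put $Y=M''\pm[W]$, so that $\|Y\|\le1/2$. With singular values in decreasing order, Weyl's inequality gives $s_i(I+Y+M')\ge s_{i+k}(I+Y)$ for $i\le d-k$. The other $k$ singular values of $I+Y+M'$ obey (12). The $k$ omitted singular values of $I+Y$ are at most $3/2$. Therefore
$$|\det(I+Y+M')|\ge e^{-k\Lambda}\det(I+Y).$$

For $l\ge2$ we have $|\operatorname{tr}Y^l|\le2^{2-l}\|Y\|_F^2$. The power series of the logarithm then gives $\log\det(I+Y)\ge\operatorname{tr}Y-\|Y\|_F^2$. Also $\|Y\|_F^2\le2\|M''\|_F^2+1/8$ and $\Lambda\ge2$. Combining these estimates,
$$\log\big|\det(I+M\pm[W])\big|\ge\operatorname{tr}M\pm\operatorname{tr}[W]-18\Lambda\|M\|_F^2-\tfrac18.$$

*Averaging.* Substitute this in (11), and use $\|u\pm w\|^2/2\le\|u\|^2+1/16$. Since $W$ and $-W$ have the same law, we may average the two signs. The terms linear in $W$ then contribute a hyperbolic cosine, which is at least one. The remaining constant factor is at least
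$$\frac1{8\tau\Gamma}\cdot\frac12\cdot e^{-3/16}\ge e^{-\Lambda}.\qquad∎$$

***Proof of Theorem 1:*** Take $b=\lfloor n/2\rfloor$, and define
$$G_{B,B'}=\frac1n\sum_i(1-\mathbf 1_{i\in B}+\mathbf 1_{i\in B'})\,v(\cdot,z_i),\qquad p_{B,B'}=\frac1N\,\mathbb E_WJ_{G_{B,B'}+W}.$$
Neither depends on the examples in $B\setminus B'$. By (3) and (4), $\mathbb E\int p_{B,B'}\le1$. Work on the event of Lemma 1, and fix an equilibrium $x$.

Apply Lemma 4 to $H=G_{B,B'}$. Since $|B|=|B'|$, it has $u=u_{B'}-u_B$ and $M=M_{B'}-M_B$. Exchanging $B$ and $B'$ reverses both signs, so the linear terms cancel in the geometric mean. Lemma 2 therefore applies with
$$\kappa=N^{-1}e^{-\Lambda}e^{-\|a_B-a_{B'}\|^2},\qquad a_i=\big(u_i,\sqrt{18\Lambda}\,M_i\big).$$
Lemma 3, with $\mathcal G$ containing all batches, gives
$$\log\frac1{\mathbb E\kappa}\le\log(4N)+\Lambda+2\log\det(I+2K_1+36\Lambda K_2).$$
For $s\ge1$ and $K\succeq0$, we have $\log\det(I+sK)\le s\log\det(I+K)$. Since $b\ge n/3$, the number $a$ in Lemma 2 is at most an absolute constant times $\mathcal C/n$. ∎

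### A.2 Proof of Theorem 2

Apply Lemma 1 with $\zeta=O_\zeta=B$, a uniform set of size $b=\lfloor n/2\rfloor$, and with $p_B=N^{-1}\mathbb E_WJ_{G_{-B}+W}$. Let $u$ and $M$ be as in Lemma 4 for $H=G_{-B}$.

By symmetry, $\mathbb E_BG_{-B}=G$ on the domain of $G$. Hence $\mathbb E_Bu=0$ and $\mathbb E_BM=0$. Take logarithms in (9), and use Jensen's inequality, Lemma 4 and (7):
$$b\psi_t\le\mathbb E_B\big(\|u\|^2+18\Lambda\|M\|_F^2\big)+\Lambda+\log\frac{2nN}\delta.$$
The conclusion follows from (8). ∎

### A.3 Proof of Theorem 3

Fix $b$, and put $L_{B,B'}=L+\frac bn(D_{B'}-D_B)$. Its gradient is $G_{B,B'}$. Set $p_{B,B'}(x)=J_{G_{B,B'}}(x)$ if $x$ is the unique global minimizer of
$$L_{B,B'}(\cdot)-\langle\nabla L_{B,B'}(x),\cdot\rangle,$$
and set $p_{B,B'}(x)=0$ otherwise. Each value of the tilt admits at most one such point, so (3) gives $\int p_{B,B'}\le1$. Apply Lemma 1 for every $b$, with $\delta/n$ in place of $\delta$.

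Let $x$ be the unique global minimizer of $F$. Almost surely $A\succ0$. If $B$ and $B'$ are tame, then (6) gives, for $\epsilon\ne0$,
$$L_{B,B'}(x+\epsilon)-L_{B,B'}(x)-\langle\nabla L_{B,B'}(x),\epsilon\rangle\ge\tfrac12\big(F(x+\epsilon)-F(x)\big)>0.$$
Thus $p_{B,B'}(x)=J_{G_{B,B'}}(x)$, and likewise for $(B',B)$.

Letting $\epsilon\to0$ in (6) gives $\|M_B\|,\|M_{B'}\|\le1/4$. The matrix $M=M_{B'}-M_B$ is therefore symmetric with norm at most $1/2$. By (5),
$$\frac{\sqrt{p_{B,B'}(x)\,p_{B',B}(x)}}{J_G(x)}=e^{-\|u\|^2/2}\det(I-M^2)^{1/2}\ge e^{-\|u\|^2-\|M\|_F^2}.$$
Let $\kappa$ be the right side when both batches are tame, and zero otherwise. Lemma 3, with $a_i=(u_i,M_i)$, gives
$$\log\frac1{\mathbb E\kappa}\le\log4+8\log\det\Big(I+\frac bn(K_1+K_2)\Big).$$
Lemma 2 completes the proof. ∎

### A.4 Proofs of Theorem 4 and Corollary 1

Take $\tau=1/2$. We use a standard estimate for a majority vote. If $Y_1,\dots,Y_d$ are i.i.d. signs with mean $\mu\ge0$, then
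$$\mathbb E\operatorname{sign}\Big(\sum_jY_j\Big)\ge c''\min\{1,\mu\sqrt d\}\tag{13}$$
for an absolute constant $c''>0$.

**(a)** Let $z\sim\mathcal N(0,C)$ with $C=\operatorname{diag}(k_j)$. Take $\ell=\frac12\|x-z\|^2$ and $\sigma=n^{-1/2}$. The minimizer is $x=\bar z+\sigma\xi$, where $\bar z$ is the sample mean. Clearly $K_2=0$ and $N=1$. Since $\mathbb E\sum_iu_iu_i^\top\preceq C$, concavity gives the bound on $\mathbb E\log\det(I+K_1)$.

Put $y=(I+C)^{-1}x$ and $r=\mathbf 1\{\langle y,z\rangle<0\}$, so that $R=1/2$. Given $x$, the variable $\langle y,z_1\rangle$ is Gaussian with mean $Q=y^\top Cy$ and variance at most $Q$. Hence $\mathbb E\hat R\le\mathbb E\,\Phi(-\sqrt Q)$, where $\Phi$ is the standard normal distribution function.

The variable $Q$ is a sum of independent squared standard Gaussians with weights $k_j/(n(1+k_j))$. Thus $\mathbb EQ^2\le3(\mathbb EQ)^2$. The Paley–Zygmund inequality gives $\Pr(Q\ge\mathbb EQ/2)\ge1/12$, and the claim follows.

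**(b)** Let $d=nh$ and $\sigma=1$, and let $z$ be uniform on $\{\pm1\}^d$. In this part and the next, $z^j$ denotes a coordinate of $z$. For a large frequency $\nu$, take
$$\ell(x,z)=\frac12\|x\|^2-\frac1{4\nu^2}\sum_jz^j\cos(\nu x_j).$$
Every example Hessian is at least $\frac34I$, so $N=1$. Directly from the definitions, $\operatorname{tr}K_1\le h/(16\nu^2)$ and $\operatorname{tr}K_2\le h/9$.

At the minimizer, the phases $\phi_j=\nu x_j$ solve
$$\phi_j+\tfrac14\bar z^j\sin\phi_j=\nu\xi_j.$$
As $\nu\to\infty$, the right side modulo $2\pi$ tends to the uniform law in total variation. In the limit, given the data, the phases are independent with densities $(1+\frac14\bar z^j\cos\phi)/(2\pi)$. The variables $z_1^j\operatorname{sign}\cos\phi_j$ are then i.i.d. signs with mean $1/(2\pi n)$.

Take
$$r=\tfrac12-\tfrac12\operatorname{sign}\Big(\sum_jz^j\operatorname{sign}\cos(\nu x_j)\Big).$$
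By symmetry $R=1/2$. For all sufficiently large $\nu$, (13) gives $\mathbb E\Delta\ge c'\sqrt d/n=c'\sqrt{h/n}$.

**(c)** Let $d=h$ and $\sigma=1/n$, and let $z$ be uniform on $\{\pm1\}^h$. Take $\ell=\sum_j(x_j^2-1)^2$. This does not depend on $z$, so $K_1=K_2=0$. Each field in (4) gives $h$ cubic equations. By Bézout's theorem, they have at most $3^h$ regular solutions.

With probability at least $1/2$, all $|\sigma\xi_j|<1$, and then every orthant contains a local minimum. On that event, choose the minimum whose signs agree with those of $\bar z$, breaking ties toward $+1$. Otherwise choose a local minimum without using the data.

Take $r=\frac12-\frac12\operatorname{sign}\sum_jz^j\operatorname{sign}x_j$, so that $R=1/2$. On the first event, the variables $z_1^j\operatorname{sign}x_j$ are i.i.d. signs with mean $\mathbb E|\bar z^j|\ge(3n)^{-1/2}$. On its complement, the expected gap is zero. Now apply (13).

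**(d)** Let $z$ be uniform on $\{(n+1)^j:1\le j\le2n\}$. Take $\ell=\frac12(x-z)^2$ and $\sigma=1/(10n)$. Then $nx=\sum_iz_i+\xi/10$.

With probability at least $0.99$, the integer nearest to $n|x|$ is $\sum_iz_i$. Its digits in base $n+1$ are the multiplicities of the sample. Let $r(x,z)=0$ if the digit of that nearest integer with place value $z$ is nonzero, and let $r(x,z)=1$ otherwise. On this event, $\hat R=0$ and $R\ge1/2$. ∎

***Proof of Corollary 1:*** On problem (d), we must have $\mathcal U\ge1/2$ with probability at least $0.89$. Fix a sample for which this holds with probability at least $0.89$ over $\xi$. Let $L^*$ and $\hat R^*$ be its empirical loss and score functions.

Define a new problem by $\ell(x,z)=L^*(x)$ and $r(x,z)=\hat R^*(x)$ for every $z$. It is strongly convex and quadratic, and it supplies the same inputs to $\mathcal U$. Here $K_1=K_2=0$ and $\hat s=0$, and every batch is tame. Theorem 3 with $b=\lfloor n/2\rfloor$ gives the stated bound. ∎
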